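# A Short Proof of the Dichotomy for Integer Programming with Clausal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the problem of maximising a linear function with non-negative coefficients over a finite domain $\{0,\ldots,d\}$, subject to disjunctions of bounds $x\ge a$ and $x\le b$. Jonsson and Nordh proved that, for every fixed finite set of clause patterns, this problem is polynomial-time solvable or **APX**-hard, and they located the borderline. We give a short elementary proof of their theorem. All hard cases follow from one reduction from independent set in graphs of maximum degree three. The same construction gives the hard cases of their dichotomies for minimisation and for coefficients of arbitrary sign, which we also prove in full.

## 1 Introduction

An integer program asks for the best value of a linear function on the integer points that satisfy a list of constraints. These constraints are usually linear inequalities, but many conditions are more naturally written as logical alternatives. In *regular signed logic*, the variables range over $D=\{0,\ldots,d\}$ and a constraint is a disjunction of bounds such as $x\ge 3\vee y\le 1$. Already for $d=1$, this captures the independent set and vertex cover problems.

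Fix a finite set $L$ of clause patterns and let $\Gamma_L$ be the set of relations that they define. The problems MAX SOL$(\Gamma_L)$ and MIN SOL$(\Gamma_L)$ ask us to maximise and to minimise a sum with non-negative weights, while MAX AW SOL$(\Gamma_L)$ allows weights of both signs. On the Boolean domain, the first two problems fall under the classification of Khanna et al. [12]. On larger domains, the underlying satisfiability problem was classified by Creignou et al. [3].

Jonsson and Nordh [10, Theorem 9] proved that MAX SOL$(\Gamma_L)$ is polynomial-time solvable if $\Gamma_L$ is invariant under the operation $(x,y)\mapsto\max\{x,y,u\}$ for some $u\in D$, and **APX**-hard otherwise. They obtained similar dichotomies for the other two problems [10, Theorems 13 and 14]. The journal version [11] allows any finite set of natural numbers as the domain.¹ Thapper and Živný [15] later classified minimum solution problems over arbitrary relations, but their dichotomy concerns exact solvability rather than approximation.

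Most of the work in [10] goes into hardness. The clause $x\le0\vee y\le1$ over three values is handled by a reduction from a bounded-occurrence version of MAX-3SAT. A theory of *max-cores* and a second reduction carry this over to any two distinct bounds, and a third reduction treats equal bounds. Primitive positive definitions then lead to general languages. Four more reductions deal with MIN SOL and MAX AW SOL.

We prove the same three theorems with a single construction in place of these seven reductions, and without max-cores or primitive positive definability. Two observations make this possible.

1. Let $\ell\le h<d$, impose $x\le\ell\vee y\le h$, and give $x$ and $y$ the weights $d-h$ and $h-\ell$. The assignments $(\ell,d)$ and $(h,h)$ then have the same value, so nothing is gained by raising $x$ above $\ell$ unless it also exceeds $h$. This turns $x$ into a Boolean choice, and independent set can be encoded directly for all $\ell$, $h$ and $d$.
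2. The critical element $u$ can be read off from an explicit formula in one variable. It is not necessary to minimise over all definable subsets of $D$.

The other ingredients have earlier sources. Pendant variables such as $y$ occur, with unit weights, in the six-variable gadget of [10, Lemma 11]. For $\ell=h$, our construction is essentially the independent set reduction of [10, Lemma 16] and [9, Lemma 4.3]. From [10] we also take the idea of switching off positive literals by a bounded or negatively weighted variable, the reflection of the domain, and the criterion in Lemma 6, which is observed there after the main proof. Identifying all variables of a constraint is a familiar device from Boolean dichotomies [14]. Our algorithms are standard: one is Horn-style propagation (cf. [4, 8]), and the other is a minimum cut computation in the manner of [5, 6, 13], which replaces the supermodular optimisation in [10].

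Apart from basic properties of reductions, the main theorem uses one result without proof, namely the **APX**-hardness of independent set in graphs of maximum degree three. That result is also used in [10]. For MAX AW SOL, we need in addition that minimum cuts can be found in polynomial time.

Section 2 defines the problems and Section 3 provides two short lemmas. The main theorem is proved in Section 4 and its two companions in Section 5. Section 6 closes with some remarks.

¹ All comparisons and lemma numbers refer to [10] and its appendix. The full text of [11] was not consulted.

## 2 Integer programs with clausal constraints

Let $D=\{0,\ldots,d\}$. A *pattern* is a non-empty list $P=(+a_1,\ldots,+a_p,-b_1,\ldots,-b_q)$ with all $a_i,b_j\in D$. Given variables $\mathbf x=(x_1,\ldots,x_{p+q})$, where repetitions are allowed, the *clause* $(P,\mathbf x)$ is

$$x_1\ge a_1\vee\cdots\vee x_p\ge a_p\vee x_{p+1}\le b_1\vee\cdots\vee x_{p+q}\le b_q .$$

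Its first $p$ literals are *positive* and the others are *negative*. The symbols $p,q,a_i,b_j$ always refer to the pattern under discussion. We write $Rel(P)\subseteq D^{p+q}$ for the set of tuples that satisfy the clause. A *clausal language* is a finite set $L$ of patterns, and $\Gamma_L=\{Rel(P)\mid P\in L\}$. Both $D$ and $L$ are fixed.

A pattern containing $+0$ or $-d$ is always satisfied and may be discarded. As in [10], we therefore assume that

$$a_i>0\quad\text{and}\quad b_j<d\qquad\text{for all } i,j.$$

**Definition 1.** MAX SOL$(\Gamma_L)$ is the following maximisation problem.

**Instance:** A triple $I=(V,C,w)$, consisting of a finite set $V$ of variables, a set $C$ of clauses on $V$ with patterns from $L$, and weights $w:V\to\mathbb N=\{0,1,\ldots\}$.

**Solution:** An assignment $s:V\to D$ that satisfies every clause in $C$.

**Measure:** $m(I,s)=\sum_{x\in V}w(x)s(x)$.

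In MIN SOL$(\Gamma_L)$ the measure is minimised. In MAX AW SOL$(\Gamma_L)$ it is maximised, and the weights are arbitrary integers.

**Example 2.** Take $d=1$, unit weights, and one clause $x\le0\vee y\le0$ for each edge $xy$ of a graph. The solutions are the characteristic functions of the independent sets, and the measure is their size.

## 3 Methods

### 3.1 Approximability and independent sets

Let $\mathrm{OPT}(I)$ be the optimal measure of a satisfiable instance $I$. The *error* of a solution $s$ is $\mathrm{err}(I,s)=|\mathrm{OPT}(I)-m(I,s)|$. For $r\ge1$, we call $s$ *$r$-approximate* if it is optimal or $1/r\le m(I,s)/\mathrm{OPT}(I)\le r$. This is the usual notion for positive measures, and it remains meaningful when weights are negative. It implies that $\mathrm{err}(I,s)\le(r-1)|\mathrm{OPT}(I)|$.

A problem is in **PO** if, in polynomial time, one can find an optimal solution or determine that no solution exists. It is **APX**-*hard* if every problem in **APX** is $AP$-reducible to it; see [2]. To obtain an $AP$-reduction from $\Pi_1$ to $\Pi_2$, it suffices to give two polynomial-time maps. The first sends instances of $\Pi_1$ to satisfiable instances of $\Pi_2$. The second sends solutions back so that, for some constant $\kappa$, every $r$-approximate solution becomes $(1+\kappa(r-1))$-approximate. Since $AP$-reductions compose, we may start from the following result.

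**Theorem 3 ([1]).** *Finding a maximum independent set in a graph of maximum degree at most three is* **APX**-*hard.*

Let $\alpha(G)$ be the size of a maximum independent set in $G$, and put $\|w\|=\sum_{x\in V}|w(x)|$.

**Definition 4.** A problem from Definition 1 *encodes independent sets* if there is a constant $c$ such that, in polynomial time,

- every graph $G$ with $n\ge1$ vertices can be turned into a satisfiable instance $I$ with $\|w\|\le cn$; and
- every solution $s$ of $I$ can be turned into an independent set $S$ of $G$ with $\alpha(G)-|S|\le\mathrm{err}(I,s)$.

**Lemma 5.** *A problem that encodes independent sets is* **APX**-*hard.*

*Proof.* Let $G$ have maximum degree at most three. The greedy algorithm finds an independent set with at least $n/4$ vertices. Given a solution $s$ of $I$, let $T$ be the larger of this set and $S$. If $s$ is $r$-approximate, then

$$\alpha(G)-|T|\le(r-1)|\mathrm{OPT}(I)|\le(r-1)\,cdn\le 4cd\,(r-1)\,|T| .$$

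Returning $T$ thus gives an $AP$-reduction with $\kappa=4cd$, and Theorem 3 applies. □

### 3.2 Invariance

A relation $R$ is *invariant* under $f:D^2\to D$ if applying $f$ coordinatewise to any two tuples of $R$ gives a tuple of $R$. A set of relations is invariant under $f$ if each of its members is. For $u\in D$, let

$$\max\nolimits_u(x,y)=\max\{x,y,u\},\qquad \min\nolimits_u(x,y)=\min\{x,y,u\}.$$

**Lemma 6.** *The relation $Rel(P)$ fails to be invariant under $\max_u$ if and only if both of the following hold:*

*(i) $a_i>u$ for all $i$;*

*(ii) either $q\ge2$, or $q=1$ and $b_1<u$.*

*Proof.* Suppose that $\mathbf t,\mathbf t'\in Rel(P)$ but $\max_u(\mathbf t,\mathbf t')\notin Rel(P)$. The last tuple falsifies every positive literal. Hence so do $\mathbf t$, $\mathbf t'$ and $(u,\ldots,u)$, which lie below it. This gives (i), and it shows that $\mathbf t$ and $\mathbf t'$ each satisfy a negative literal, so $q\ge1$. If $q=1$, then their last entries are at most $b_1$ while that of $\max_u(\mathbf t,\mathbf t')$ exceeds $b_1$, so $b_1<u$.

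Conversely, assume (i) and (ii). If $q=1$, then $\mathbf 0\in Rel(P)$, but $\max_u(\mathbf 0,\mathbf 0)=(u,\ldots,u)\notin Rel(P)$. If $q\ge2$, take the two tuples that start with $p$ zeros and continue with $(0,d,\ldots,d)$ and $(d,0,\ldots,0)$, respectively. Both lie in $Rel(P)$. Their image consists of $p$ entries $u$ followed by $q$ entries $d$, and it satisfies no literal. □

## 4 Approximability of MAX SOL

**Theorem 7 (Jonsson and Nordh).** *Let $L$ be a clausal language over $D$. If $\Gamma_L$ is invariant under $\max_u$ for some $u\in D$, then* MAX SOL$(\Gamma_L)$ *is in* **PO**. *If there is no such $u$, then it is* **APX**-*hard.*

We give the algorithm in Section 4.1 and the construction in Section 4.2, and combine them in Section 4.3.

### 4.1 Tractability

**Lemma 8.** *If $\Gamma_L$ is invariant under $\max_u$, then* MAX SOL$(\Gamma_L)$ *is in* **PO**.

*Proof.* We maintain an assignment $s$ with two properties: all its values are at least $u$, and every solution is pointwise at most $s$. Initially $s(x)=d$ for all $x$.

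Suppose that $s$ violates a clause. Its positive literals are false under $s$, so they are false under every solution, and $a_i>u$ for all $i$. By Lemma 6, either $q=0$, or $q=1$ and $b_1\ge u$. In the first case there is no solution, and we stop. In the second case every solution satisfies the unique negative literal $y\le b_1$, and we set $s(y):=b_1$. This strictly decreases $s(y)$ and preserves both properties.

After at most $d|V|$ such updates, either we have stopped or $s$ is a solution. In the latter case $s$ is optimal, since it dominates every solution and the weights are non-negative. □

### 4.2 The hardness construction

Let $P$ be a pattern with $q\ge2$. Order its negative literals so that $b_1\le\cdots\le b_q$, and put $\ell=b_1$ and $h=b_q$. Thus $\ell\le h<d$. Fix a variable $z$, and let $K(x,y)$ be the clause with pattern $P$ that has $z$ in all positive literals, $x$ in the first negative literal, and $y$ in the remaining ones. Whenever $z<a_i$ for all $i$, and in particular when $z=0$,

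$$K(x,y)\iff x\le\ell\ \vee\ y\le h .$$

Given a graph $G$ with $n$ vertices, define an instance $I_G$ as follows.

- The variables are $z$ and two variables $x_v,y_v$ for each vertex $v$.
- The clauses are $K(x_v,y_v)$ for each vertex $v$, and $K(x_v,x_{v'})$ for each edge $vv'$, oriented arbitrarily.
- The weights are $w(x_v)=d-h$, $\;w(y_v)=h-\ell$ and $w(z)=0$.

The weights are non-negative and $\|w\|\le dn$. Put

$$\mu(k)=h(d-\ell)\,n+(d-h)^2\,k .$$

**Lemma 9.** *(a) The instance $I_G$ has a solution $s$ with $s(z)=0$ and measure $\mu(\alpha(G))$.*

*(b) Let $s$ be a solution of $I_G$ with $s(z)<a_i$ for all $i$. Then $S=\{v\mid s(x_v)>h\}$ is independent and $m(I_G,s)\le\mu(|S|)$.*

*Proof.* A vertex $v$ contributes $g(s(x_v),s(y_v))$ to the measure, where $g(x,y)=(d-h)x+(h-\ell)y$. The function $g$ is non-decreasing in both arguments, and

$$g(\ell,d)=g(h,h)=h(d-\ell),\qquad g(d,h)=h(d-\ell)+(d-h)^2. \tag{1}$$

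(a) Set $z=0$. Give $(x_v,y_v)$ the values $(d,h)$ on a maximum independent set and $(\ell,d)$ elsewhere. Both pairs satisfy the vertex clause. Every edge has an end $v$ with $x_v=\ell\le h$, so its clause holds in either orientation. By (1), the measure is $\mu(\alpha(G))$.

(b) Since $\ell\le h$, an edge with both ends in $S$ would violate its clause. So $S$ is independent. Now consider any vertex $v$. If $s(x_v)\le\ell$, then $v$ contributes at most $g(\ell,d)$. Otherwise its vertex clause forces $s(y_v)\le h$, so it contributes at most $g(h,h)$ if $v\notin S$ and at most $g(d,h)$ if $v\in S$. Summing over $v$ and using (1) gives the bound. □

### 4.3 Proof of Theorem 7

*Proof.* By Lemma 8, we may assume that $\Gamma_L$ is invariant under none of the operations $\max_u$. Let $Z(z)$ be the conjunction of the clauses $(P,(z,\ldots,z))$ over all $P\in L$ that have a negative literal. The value $0$ satisfies $Z$. Let $u$ be the largest value in $D$ that does.

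Choose $P\in L$ such that $Rel(P)$ is not invariant under $\max_u$. By Lemma 6, we have $a_i>u$ for all $i$, and either $q\ge2$, or $q=1$ and $b_1<u$. In the latter case $(P,(z,\ldots,z))$ would be a conjunct of $Z$ that is false at $z=u$. Hence $q\ge2$.

Given a graph $G$, construct $I_G$ from $P$ and add the clauses of $Z(z)$. Call the resulting instance $I$. The solution from Lemma 9(a) is still a solution of $I$. Every solution $s$ of $I$ has $s(z)\le u<a_i$ for all $i$, so Lemma 9(b) gives an independent set $S$ with $m(I,s)\le\mu(|S|)$. Therefore $\mathrm{OPT}(I)=\mu(\alpha(G))$ and, as $d-h\ge1$,

$$\mathrm{err}(I,s)\ge\mu(\alpha(G))-\mu(|S|)\ge\alpha(G)-|S| . \tag{2}$$

Thus MAX SOL$(\Gamma_L)$ encodes independent sets, and it is **APX**-hard by Lemma 5. □

## 5 Approximability of MIN SOL and MAX AW SOL

Let $\overline L$ be obtained from $L$ by replacing each $+a$ with $-(d-a)$ and each $-b$ with $+(d-b)$. An assignment $s$ satisfies a clause if and only if $\overline s=d-s$ satisfies the reflected clause. Since $d-\min_u(x,y)=\max_{d-u}(d-x,d-y)$, the language $\Gamma_L$ is invariant under $\min_u$ if and only if $\Gamma_{\overline L}$ is invariant under $\max_{d-u}$.

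**Lemma 10.** *Each of the properties "is in* **PO***" and "encodes independent sets" passes from* MAX SOL$(\Gamma_{\overline L})$ *to* MIN SOL$(\Gamma_L)$*, and from* MAX AW SOL$(\Gamma_{\overline L})$ *to* MAX AW SOL$(\Gamma_L)$.

*Proof.* Reflect all clauses of an instance $I$. Keep the weights in the first case, and negate them in the second. This is a bijection on instances that preserves $\|w\|$, and $s\mapsto\overline s$ is a bijection on solutions. With $B=d\sum_x w(x)$, the measure of $\overline s$ is $B-m(I,s)$ in the first case and $m(I,s)-B$ in the second. In both cases $s$ and $\overline s$ have the same error. □

**Theorem 11 (Jonsson and Nordh).** *Let $L$ be a clausal language over $D$. If $\Gamma_L$ is invariant under $\min_u$ for some $u\in D$, then* MIN SOL$(\Gamma_L)$ *is in* **PO**. *If there is no such $u$, then it is* **APX**-*hard.*

*Proof.* By Section 4, MAX SOL$(\Gamma_{\overline L})$ is in **PO** in the first case and encodes independent sets in the second. Apply Lemmas 10 and 5. □

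**Theorem 12 (Jonsson and Nordh).** *Let $L$ be a clausal language over $D$. If $\Gamma_L$ is invariant under $\max$ and under $\min$, then* MAX AW SOL$(\Gamma_L)$ *is in* **PO**. *In all other cases it is* **APX**-*hard.*²

*Proof.* By Lemma 6 with $u=0$, the relation $Rel(P)$ is invariant under $\max$ exactly when $q\le1$. By reflection, it is invariant under $\min$ exactly when $p\le1$.

*Hardness.* Suppose that some $P\in L$ has $p\ge2$ or $q\ge2$. We show that the problem encodes independent sets, and by Lemma 10 we may assume that $q\ge2$. Let $I$ be $I_G$ with the weight of $z$ changed to $-d^2n$. Then $\|w\|\le(d+d^2)n$.

Let $s$ be a solution. If $s(z)=0$, take $S$ from Lemma 9(b). If $s(z)\ge1$, take $S=\emptyset$; here $m(I,s)\le0\le\mu(0)$, because the other variables contribute at most $d^2n$. In both cases $m(I,s)\le\mu(|S|)$. Lemma 9(a) now gives $\mathrm{OPT}(I)=\mu(\alpha(G))$, so (2) holds and Lemma 5 applies.

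*Tractability.* Suppose that $p\le1$ and $q\le1$ for all patterns in $L$. Write every clause of an instance $I=(V,C,w)$ as $x\ge a\vee y\le b$, using a false literal with $a=d+1$ or $b=-1$ in place of a missing one.

We build a layered network as in [6]. Its nodes are the pairs $(x,t)$ with $x\in V$ and $0\le t\le d+1$. All nodes $(x,0)$ are merged into the source and all nodes $(x,d+1)$ into the sink. With $W=d\|w\|$, the arcs are as follows.

- For $x\in V$ and $t\in D$, there is an arc $(x,t)\to(x,t+1)$ of capacity $W-w(x)t\ge0$, and a reverse arc of infinite capacity.
- For each clause $x\ge a\vee y\le b$, there is an arc $(y,b+1)\to(x,a)$ of infinite capacity.

Let $A$ be a set of nodes that contains the source but not the sink. No reverse arc leaves $A$ if and only if $A=\{(x,t)\mid t\le s(x)\}$ for some assignment $s:V\to D$. The arc of a clause leaves such a set if and only if $s(y)>b$ and $s(x)<a$, that is, if and only if $s$ violates the clause. The cuts of finite capacity therefore correspond to the solutions, and the cut of a solution $s$ has capacity $W|V|-m(I,s)$. A minimum cut can be found in polynomial time [7]. It either yields an optimal solution or shows that there is no solution. □

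² The second sentence of [10, Theorem 14] has MAX SOL in place of MAX AW SOL. The proof given there shows that the latter is intended.

## 6 Conclusions and Open Questions

The hard cases of all three dichotomies come from the identity $g(\ell,d)=g(h,h)$ in (1), which removes any advantage from the intermediate values of the domain.

The argument does not need the elements of $D$ to be consecutive. For an arbitrary finite $D\subset\mathbb N$ with $d=\max D$, the proof of Theorem 7 is unchanged once the domain element $0$ is read as $\min D$. In Section 5, one also reflects onto the domain $\{d-t\mid t\in D\}$, lowers $\mu$ by $d^2n\min D$ when $z$ has negative weight, and reads $t+1$ and $b+1$ in the network as the next larger elements of $D\cup\{d+1\}$.

We have made free use of weights, as the theorems permit, whereas the reductions for two-literal negative patterns in [10] need only unit weights. We have also not addressed the two questions raised there: a finer classification of the hard cases by approximation ratio, and the approximability of languages that are not clausal. It would be interesting to know for which other relations the intermediate values can be neutralised by a single weighted pendant variable.
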